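\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\title{The computational cost of rounding in the nested Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\la{\lambda}
\def\La{\Lambda}
\def\de{\delta}
\def\De{\Delta}
\def\ga{\gamma}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bn{\mathbf{n}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the cost of posterior inference for the nested Dirichlet process
(NDP) depends on the precision with which the data are recorded. Consider an
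array with $n$ entries and at least two entries in each row. If the base measure
is non-atomic and the entries are observed exactly, we show that the posterior
can be approximately sampled in polynomial time, for every data set, although
its exact evaluation is \#P-hard. If the entries are rounded, then even a very
crude approximation of a one-step forecast is NP-hard. This holds for rows of
length two and for all fixed rational concentration parameters. The problem
remains hard when $n^{1 - \ga}$ digits of each entry are kept, and becomes
tractable when the number of digits is of order $n \log n$. The algorithm rests
on a local limit theorem for lattice vectors whose dimension is unbounded and
whose coordinates live on many different scales.

\bigskip

\noindent{\bf AMS subject classifications:} Primary 62G05; secondary 60F05,
60G57, 68Q17, 68W20

\smallskip

\noindent{\bf Keywords and phrases:} nested Dirichlet process, rounding,
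approximate counting, local limit theorem, NP-hardness
\end{abstract}

\section{Introduction}\label{S:intro}

\subsection{Motivation and main results}

Suppose that $M$ players have each played a game a few times, and that we want
to predict their next scores. Write $\xi_{ij}$ for the $j$th score of the $i$th
player. The nested Dirichlet process (NDP) of Rodr\'iguez, Dunson, and Gelfand
\cite{RDG} models the scores by
\[
  \varpi \sim \cD(\ka \cD(\ep \varrho)), \qquad
  \mu_i \mid \varpi \sim \varpi, \qquad
  \xi_{ij} \mid \varpi, \mu \sim \mu_i,
\]
with conditionally independent draws at each level. Here $\cD(\alpha)$ is the
law of a Dirichlet process with parameter $\alpha$, the numbers $\ka, \ep > 0$
are concentrations, and $\varrho$ is a probability measure on the space of
scores.

Donald and Swanson \cite{DS} compute the posterior of the NDP by sequential
imputation. Their theorem does not cover exact observations from a continuous
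$\varrho$. They therefore work with discrete functions of the data, and point
out that nothing is lost in applications, since all measurements are rounded. As
a statement about modeling, this is hard to dispute. It leaves a question about
computation, though. \emph{Is the posterior given rounded data any easier or
harder to compute than the posterior given exact data?}

We show that it is much harder. Let $n$ be the number of observed entries, and
assume that every row has at least two of them.
\begin{enumerate}[(i)]
  \item If $\varrho$ is non-atomic and the entries are observed exactly, then
        the posterior can be sampled within total variation distance $\de$, in
        time polynomial in $n$ and $1/\de$ (Theorem \ref{T:exact}).
  \item If the entries are rounded to $L$ equally likely cells, then it is
        NP-hard to decide whether a one-step forecast probability is at least
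        $n^{-\ga}$ or at most $n^{\ga - 1} \log L$. Here $\ga > 0$ is
        arbitrarily small, the rows have any fixed length $N \ge 2$, and $L$ may
        lie anywhere between $n^\ga$ and $\exp(n^{1 - 3\ga})$ (Theorem
        \ref{T:round}).
  \item If $\log L \ge n \log n + Cn + \log(1/\de)$, then the algorithm in (i)
        also works for rounded data (Corollary \ref{C:fine}).
\end{enumerate}
Thus, the case that is set aside in \cite{DS} is tractable. The case that is
treated there has no polynomial-time sampler of any kind, unless $\mathrm{NP} =
\mathrm{RP}$. The transition takes place at $n^{1 + o(1)}$ recorded digits per
entry.

These are worst-case statements, and the hard data sets are not typical draws
from the prior. The polynomial in (i) has a very large degree, so we do not
propose the algorithm for practical use. We also leave two cases open: rows of
length one, and long rows with a bounded number of cells.

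\subsection{The role of ties}

The posterior is a mixture over the ways of grouping together rows that have the
same distribution. With exact observations, two rows that share a value must be
in the same group. What remains is to group the connected components of this
relation. There are still exponentially many ways to do so, but the weight of a
group now depends only on its numbers of rows and entries.

We sort the components by these two numbers, and call a kind of component common
if its multiplicity exceeds a fixed power of its size. Apart from boundedly many
exceptions, the components that are not common tend to lie in different groups.
The common ones can be counted by a Gaussian approximation. The difficulty is
that the dimension of this approximation grows with $n$, while the smallest
multiplicity may stay bounded.

With rounded observations, a shared value is evidence that two rows belong
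together, but it is no longer proof. If the rows have length two, we can view
them as the edges of a graph on the cells. A group of rows is then best
explained by a distribution that is spread over a large clique of the graph. In
this way, the posterior solves the clique problem.

\subsection{Related work}

\subsubsection{Algorithms for Dirichlet process models}

Posterior computation for the NDP is done by truncation in \cite{RDG}, and by
sequential imputation in \cite{DS}, which extends \cite{Liu}. These papers do
not give polynomial bounds on the time needed to reach a given accuracy. Kohonen
and Corander \cite{KC} evaluate clustering posteriors exactly in exponential
time. Franzolini and Gaffi \cite{FG} bound the cost of an iteration of the
Dirichlet process slice sampler, which is a different matter from the number of
iterations required. We know of no published polynomial-time guarantee or
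hardness theorem for the NDP on unrestricted data.

The fact that one exact tie forces two rows together is due to Camerlenghi,
Dunson, Lijoi, Pr\"unster, and Rodr\'iguez \cite{CDLPR}. They regard it as a
defect of the model. Here it is the source of tractability.

\subsubsection{Hardness of Bayesian inference}

Sontag and Roy \cite{SR} prove hardness results for latent Dirichlet allocation.
Tosh and Dasgupta \cite{TD} reduce likelihood maximization to posterior sampling
by replicating the data, and we borrow that device. In the NDP the number of
mixture components is unrestricted, so hardness cannot come from a limit on that
number. We obtain it instead from the description of the clique number given by
Motzkin and Straus \cite{MS}.

\subsubsection{Approximate counting}

Representing a random partition by conditioned Poisson variables is classical;
see \cite{AT}. Barvinok and Hartigan \cite{BH} count lattice points in high
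dimensions by combining a tilt with a Gaussian approximation. Our Theorem
\ref{T:llt} serves the same purpose, but its hypotheses put no bound on the
dimension in terms of the smallest variance. The step from a polynomial-factor
estimate to an accurate sampler is due to Sinclair and Jerrum \cite{SJ}, and the
step from sampling back to counting follows \cite{JVV}.

\subsection{Outline of paper}

Section \ref{S:back} records the two posterior distributions that we compare.
The local limit theorem is proved in Section \ref{S:llt}, which does not involve
the NDP. We apply it to exact observations in Section \ref{S:exact}, where we
also show that exact evaluation is \#P-hard. Rounded observations are treated in
Section \ref{S:round}, and Section \ref{S:ex} has two small examples.

\section{Notation and background}\label{S:back}

\subsection{General notation}

The concentrations $\ka$ and $\ep$ are fixed positive rationals. The letter $C$
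denotes a constant that may depend on them and may change from line to line. We
write $\cL(X)$ for the law of $X$ and $(x)_j = x(x + 1) \cdots (x + j - 1)$. For
vectors, $t^x = \prod_j t_j^{x_j}$ and $x! = \prod_j x_j!$, and $e_j$ is the
$j$th unit vector.

We observe $N_i$ entries of row $i$, for $1 \le i \le M$, and we set $n = \sum_i
N_i$. The observations are denoted by $Y$. For a set $B$ of rows, let $m_B =
|B|$, $s_B = \sum_{i \in B} N_i$, and $v_B = (m_B, s_B)$. Define
\[
  w(m, s) = \frac{\ka \, (m - 1)!}{(\ep)_s}.
\]

\subsection{The row partition}

Assume that $\varrho$ is not a point mass, and let $\Pi$ be the partition of the
rows in which $i$ and $i'$ are together when $\mu_i = \mu_{i'}$. We use the
following standard facts \cite{Ant, Fer}. First,
\begin{equation}\label{ewens}
  P(\Pi = \pi) = \frac 1 {(\ka)_M} \prod_{B \in \pi} \ka \, (m_B - 1)!.
\end{equation}
Given $\Pi$, the distributions attached to its blocks are independent with law
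$\cD(\ep \varrho)$. Given $\Pi$ and the entries, they are independent with laws
$\cD(\ep \varrho + \sum_{i \in B} \sum_{j \le N_i} \de_{\xi_{ij}})$. In
particular, if $i \in B \in \Pi$, then
\begin{equation}\label{forecast}
  P(\xi_{i, N_i + 1} \in A \mid \Pi, Y)
    = \frac{\ep \varrho(A) + \#\{\text{entries of $B$ in $A$}\}}{\ep + s_B}.
\end{equation}
All future entries can be simulated by iterating this rule. The computational
problem is therefore to sample from $\cL(\Pi \mid Y)$.

\subsection{Rounded and exact observations}

Suppose that the state space is divided into $L \ge 2$ cells of equal
$\varrho$-measure, and that we record only the cell of each entry. The cell
labels form an NDP array whose base measure is uniform on $\{1, \ldots, L\}$;
see \cite[Remark 5.2]{DS}. If $y_{B\ell}$ is the number of entries of $B$ in
cell $\ell$, then
\begin{equation}\label{rounded}
  P(\Pi = \pi, Y = y) = \frac 1 {(\ka)_M} \prod_{B \in \pi}
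    \bigg(w(v_B) \prod_{\ell = 1}^L (\ep/L)_{y_{B\ell}}\bigg).
\end{equation}
The number $L$ and the labels are written in binary.

Suppose instead that $\varrho$ is non-atomic and the entries are observed
exactly. Join two rows if they share a value, and call the connected components
\emph{items}. Almost surely, different blocks of $\Pi$ share no value, so $\Pi$
is a partition of the set $\cI$ of items. Let the distinct observed values have
multiplicities $y_1, \ldots, y_r$. By \eqref{ewens}, applied inside each block
with $\ep$ in place of $\ka$, the observed pattern of equalities has conditional
probability
\[
  \ep^r \prod_{\ell = 1}^r (y_\ell - 1)! \prod_{B \in \pi} \frac 1 {(\ep)_{s_B}},
\]
given that $\Pi$ is a partition $\pi$ of $\cI$. Given $\Pi$ and the pattern, the
distinct values are i.i.d.\@ with law $\varrho$, so they say nothing more about
$\Pi$. Hence,
\begin{equation}\label{exact}
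  P(\Pi = \pi \mid Y) = \frac 1 {Z(\cI)} \prod_{B \in \pi} w(v_B),
  \qquad
  Z(\cI) = \sum_\pi \prod_{B \in \pi} w(v_B),
\end{equation}
where $\pi$ ranges over the partitions of $\cI$. We set $Z(\emptyset) = 1$. An
algorithm for \eqref{exact} needs only the pattern of equalities as its input.

\section{A local limit theorem with many scales}\label{S:llt}

\subsection{Statement of the theorem}

Let $X = X_0 + \sum_c X_c$ be a finite sum of independent $\bZ^d$-valued random
vectors. Assume that $X_0$ is compound Poisson with a finitely supported
intensity $r_0$, and that the other $X_c$ are bounded. Let $X_c'$ be an
independent copy of $X_c$, and define the measure
\begin{equation}\label{Lambda}
  \La = r_0 + \frac 12 \sum_c \cL(X_c - X_c')
\end{equation}
on $\bZ^d \setminus \{0\}$, discarding any mass at the origin. The covariance
matrix of $X$ is $\Sigma = \int xx^T \, \La(dx)$. Since $|E e^{i\theta \cdot
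X_c}|^2 = E \cos(\theta \cdot (X_c - X_c'))$, the characteristic function
$\varphi$ of $X$ satisfies
\begin{equation}\label{modulus}
  |\varphi(\theta)| \le \exp\bigg(
    {-\int (1 - \cos x \cdot \theta) \, \La(dx)}
  \bigg).
\end{equation}

\begin{thm}\label{T:llt}
  There is an absolute constant $\eta_0 > 0$ with the following property. Let $0
  < n_1 \le \cdots \le n_d$ satisfy $\eta := \sum_j n_j^{-0.01} \le \eta_0$.
  Assume that for each $j$,
  \begin{enumerate}[(i)]
    \item $|x_j| \le n_j^{0.01}$ on the support of $\La$,
    \item $\La(\{x: x_j \ne 0\}) \le 2n_j$, and
    \item there is a measure $\La_j' \le \La$, of total mass at most $n_j$, such
          that
          \[
            \int (1 - \cos x \cdot \theta) \, \La_j'(dx)
              \ge n_j^{0.48} \theta_j^2
              \quad \text{for all } \theta \in [-\pi, \pi]^d.
          \]
  \end{enumerate}
  If $z \in \bZ^d$ and $\|z - EX\|_\infty \le 1$, then
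  \[
    \frac 12 \le P(X = z) \sqrt{\det(2\pi\Sigma)} \le 2.
  \]
\end{thm}

Throughout the proof, $\eta_0$ is taken sufficiently small. We will repeatedly
use the bounds
\begin{equation}\label{sums}
  \#\{i: n_i \le y\} \le \eta y^{0.01}, \qquad
  \sum_{i: n_i \ge y} n_i^{-\beta} \le \eta y^{0.01 - \beta}
  \quad (\beta \ge 0.01),
\end{equation}
which follow from the definition of $\eta$.

\subsection{Gaussian estimates}

Let $Q(\theta) = \theta^T \Sigma \theta$. By (iii) and homogeneity, $Q(\theta)
\ge n_j^{0.48} \theta_j^2$ on $\bR^d$ for every $j$. Thus $\Sigma$ is
invertible. Let $\Theta$ be a centered Gaussian vector with covariance
$\Sigma^{-1}$. Then
\begin{equation}\label{varTheta}
  \Var(\Theta_j) = \max_{\theta \ne 0} \theta_j^2/Q(\theta) \le n_j^{-0.48}.
\end{equation}
The \emph{level} of $x \ne 0$ is the least $j$ with $x_j \ne 0$. Let $\La_j$ be
the restriction of $\La$ to level $j$, and put
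\[
  Q_j(\theta) = \int (x \cdot \theta)^2 \, \La_j(dx), \qquad
  h_j = n_j^{-0.18}, \qquad
  R = \sum_j h_j Q_j.
\]
The form $R$ will bound the error in the Gaussian approximation. The next lemma
shows that $R(\Theta)$ is small, even though $EQ(\Theta) = d$.

For $1 \le J \le d$, let $k = k(J)$ be the number of $i$ with $n_i \le n_J^4$.
By \eqref{sums}, we have $J \le k \le n_J^{0.04}$. Let $V_J = \{\theta: \theta_1
= \cdots = \theta_k = 0\}$, and let $\Theta^J$ be the projection of $\Theta$
onto $V_J$ that is orthogonal with respect to $Q$. Then $\Theta^J$ has density
proportional to $e^{-Q/2}$ on $V_J$. It is independent of $\Theta - \Theta^J$,
and $EQ(\Theta - \Theta^J) = k$.

\begin{lemma}\label{L:gauss}
  Let $\La_J^* = \La_1 + \cdots + \La_J + \La_J'$. Then
  \[
    E \int (x \cdot \Theta^J)^2 \, \La_J^*(dx) \le 3\eta^2
    \quad \text{and} \quad
    ER(\Theta^J) \le ER(\Theta) \le 2\eta.
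  \]
\end{lemma}

\begin{proof}
  By independence, the mean of a nonnegative quadratic form at $\Theta$ is the
  sum of its means at $\Theta^J$ and $\Theta - \Theta^J$. In particular,
  \eqref{varTheta} holds for $\Theta^J$. For $x$ in the support of $\La$, it
  follows from (i) and \eqref{sums} that
  \[
    \|x \cdot \Theta^J\|_{L^2} \le \sum_{i > k} n_i^{0.01 - 0.24}
      \le \eta n_J^{-0.88}.
  \]
  The mass of $\La_J^*$ is at most $2Jn_J + n_J \le 3n_J^{1.01}$, which gives
  the first claim. Consequently,
  \[
    EQ_J(\Theta) \le EQ_J(\Theta^J) + EQ(\Theta - \Theta^J)
      \le 3\eta^2 + k \le 2n_J^{0.04},
  \]
  and so $ER(\Theta) \le 2\sum_J n_J^{-0.14} \le 2\eta$.
\end{proof}

We need one more fact. If $\Xi$ is a centered Gaussian vector and $S$ is a
nonnegative quadratic form with $ES(\Xi) < 1$, then
\begin{equation}\label{mgf}
  E e^{S(\Xi)/2} \le (1 - ES(\Xi))^{-1/2}.
\end{equation}
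Indeed, after diagonalizing, the left side is $\prod_i (1 - \alpha_i)^{-1/2}$,
where $\alpha_i \ge 0$ and $\sum_i \alpha_i = ES(\Xi)$.

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{T:llt}]
  Let $I = \int_{\bR^d} e^{-Q/2}$. By Fourier inversion, it suffices to show
  that
  \begin{equation}\label{fourier}
    \int_{[-\pi, \pi]^d} \varphi(\theta) e^{-i\theta \cdot z} \, d\theta
      = (1 + O(\eta)) I,
  \end{equation}
  with an absolute implied constant. Let $U$ be the box on which $|\theta_j| \le
  n_j^{-0.2}$ for all $j$. Let $U_J$ be the part of $[-\pi, \pi]^d$ on which $J$
  is the largest index violating this inequality. By (i) and \eqref{sums}, if
  $x$ is in the support of $\La_j$, then
  \begin{equation}\label{smallphase}
    |x \cdot \theta| \le \sum_{i \ge j} n_i^{-0.19} \le \eta h_j
    \quad \text{for } \theta \in U \cup U_1 \cup \cdots \cup U_{j - 1}.
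  \end{equation}

  First let $\theta \in U$, and put $\zeta = \theta \cdot (X_c - EX_c)$ for one
  of the bounded summands. Then $|\zeta| \le \eta$ by \eqref{smallphase}.
  Taylor's theorem and Jensen's inequality give
  \[
    |\log Ee^{i\zeta} + \tfrac 12 E\zeta^2|
      \le \tfrac 16 E|\zeta|^3 + \tfrac 14 (E\zeta^2)^2
      \le E|\zeta|^3 \le E|\theta \cdot (X_c - X_c')|^3.
  \]
  The corresponding error for $X_0$ is at most $\int |x \cdot \theta|^3 \,
  r_0(dx)$. The sum of these errors is at most $2\int |x \cdot \theta|^3 \,
  \La(dx) \le R(\theta)/2$. Also, $|\theta \cdot (EX - z)| \le \eta$. Hence,
  \[
    |\varphi(\theta) e^{-i\theta \cdot z} - e^{-Q(\theta)/2}|
      \le e^{-Q(\theta)/2} (e^{\eta + R(\theta)/2} - 1).
  \]
  By \eqref{mgf} and Lemma \ref{L:gauss}, the right side has integral $O(\eta)
  I$. By \eqref{varTheta} and Chebyshev's inequality, $P(\Theta \notin U) \le
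  \sum_j n_j^{-0.08} \le \eta$. Thus $U$ contributes $(1 + O(\eta)) I$ to
  \eqref{fourier}.

  Now let $\theta \in U_J$, and write $\La = \La_J' + (\La - \La_J')$ in
  \eqref{modulus}. We apply (iii) to the first part. In the second part, we drop
  the levels up to $J$ and use \eqref{smallphase} on the others. This gives
  \[
    |\varphi(\theta)| \le \exp(-n_J^{0.08} - \widetilde Q(\theta)/2),
  \]
  where
  \[
    \widetilde Q(\theta) = \sum_{j > J} (1 - h_j)
      \int_{\text{level } j} (x \cdot \theta)^2 \, (\La - \La_J')(dx).
  \]
  On all of $\bR^d$, we have $0 \le Q - \widetilde Q \le R + \int (x \cdot
  \theta)^2 \, \La_J^*(dx)$. Lemma \ref{L:gauss} and \eqref{mgf} therefore yield
  \[
    \int_{V_J} e^{-\widetilde Q/2} \le 2 \int_{V_J} e^{-Q/2}.
  \]
  (If $V_J = \{0\}$, both integrals are $1$.) Since $\widetilde Q \ge 0$,
  completing the square shows that the left side does not increase when $V_J$ is
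  replaced by a translate.

  The ratio $I^{-1} \int_{V_J} e^{-Q/2}$ is the density of $(\Theta_1, \ldots,
  \Theta_k)$ at the origin. The inverse covariance of this vector is a Schur
  complement in $\Sigma$, so its diagonal entries are at most $\Sigma_{ii} \le
  2n_i^{1.02}$. By Hadamard's inequality, the density is at most $\prod_{i \le
  k} n_i \le n_J^{4k}$. Integrating over the first $k$ coordinates last, we
  obtain
  \[
    \int_{U_J} |\varphi| \le 2I (2\pi n_J^4)^k \exp(-n_J^{0.08})
      \le I n_J^{-0.01},
  \]
  because $k \le n_J^{0.04}$ and $n_J \ge \eta_0^{-100}$. The sum over $J$ is at
  most $\eta I$, which proves \eqref{fourier}.
\end{proof}

\section{The NDP with exact observations}\label{S:exact}

\subsection{Sampling in polynomial time}

\begin{thm}\label{T:exact}
  Assume that $\varrho$ is non-atomic, that the entries are observed exactly,
  and that $N_i \ge 2$ for all $i$. There are randomized algorithms which, for
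  every data set and every $\de \in (0, 1)$, run in time polynomial in $n$ and
  $1/\de$ and produce
  \begin{enumerate}[(a)]
    \item a partition whose law is within total variation distance $\de$ of the
          posterior \eqref{exact}, and
    \item a number that lies between $(1 - \de) Z(\cI)$ and $(1 + \de) Z(\cI)$
          with probability at least $3/4$.
  \end{enumerate}
\end{thm}

The proof is completed in Section \ref{S:pfexact}. By averaging \eqref{forecast}
over samples from (a), we can estimate forecasts to any inverse polynomial
accuracy. The same sampler handles very fine rounding.

\begin{cor}\label{C:fine}
  Suppose that the entries are rounded to $L$ cells, that $N_i \ge 2$ for all
  $i$, and that $\log L \ge n \log n + Cn + \log(1/\de)$ for a sufficiently
  large $C$. Then $\cL(\Pi \mid Y = y)$ can be sampled within total variation
  distance $\de$ in time polynomial in $n$, $1/\de$, and $\log L$.
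\end{cor}

\begin{proof}
  Form items by joining rows that share a cell. Let $x = \ep/L$ and $H =
  \prod_\ell (x)_{y_\ell}$, where $y_\ell$ is the total count in cell $\ell$. If
  $\pi$ splits no item, then $\prod_B \prod_\ell (x)_{y_{B\ell}} = H$. Hence,
  conditioned on splitting no item, the posterior is \eqref{exact}. For $a, b
  \ge 1$, we have
  \[
    (x)_a (x)_b/(x)_{a + b} = (x)_b/(x + a)_b \le \min(1, x),
  \]
  so the same product is at most $xH$ when $\pi$ splits an item. By
  \eqref{ewens}, the sum of $\prod_B w(v_B)$ over all partitions of the rows is
  at most $C^n (\ka)_M$. Comparing with the one-block partition, we see that an
  item is split with posterior probability at most $x C^n (\ka)_M/w(M, n) \le
  C^n n!/L \le \de/2$. Now apply Theorem \ref{T:exact} with $\de/2$.
\end{proof}

\subsection{Splitting a block}

A \emph{type} is a pair $v = (m, s)$ of integers with $1 \le m \le s/2$, and $s$
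is its \emph{size}. Since $N_i \ge 2$, the pair $v_B$ is a type for every
nonempty set $B$ of rows. This is the only way in which the assumption on the
row lengths is used. In what follows, $\cI$ is any set of items of total size at
most $n$, where $n \ge 2$, and probabilities of partitions refer to
\eqref{exact}.

\begin{lemma}\label{L:merge}
  There is a constant $C_0 \ge 1$ such that, for all types $v$ and $v'$ of sizes
  $s$ and $s'$,
  \[
    w(v + v') \le C_0 \binom{s + s'}{s}^{-1/4} w(v) w(v').
  \]
\end{lemma}

\begin{proof}
  Assume $s \le s'$ and let $\beta = \binom{s + s'}{s}$, so that $\beta \ge
  2^s$. We have $\binom{m + m'}{m}^2 \le \binom{2m + 2m'}{2m} \le \beta$, and
  therefore
  \[
    \frac{(m + m' - 1)!}{(m - 1)! \, (m' - 1)!}
      = \frac{mm'}{m + m'} \binom{m + m'}{m} \le s \beta^{1/2}.
  \]
  The ratio $(\ep)_s/s!$ is comparable to $s^{\ep - 1}$, and $s' \le s + s' \le
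  2s'$. Hence, $(\ep)_s (\ep)_{s'}/(\ep)_{s + s'} \le C s^{\ep - 1} \beta^{-1}$.
  The product of the two bounds is $C s^\ep \beta^{-1/2}$, and $s^\ep \le C
  \beta^{1/4}$.
\end{proof}

The lemma will be applied in two ways. First, suppose that in each partition of
some family we can split a block into two parts, of sizes at least $s$ and $s'$
respectively. Suppose also that each resulting partition comes from at most $K$
members of the family. Then the family has probability at most
\begin{equation}\label{split}
  K C_0 \binom{s + s'}{s}^{-1/4} \le K C_0 2^{-\min(s, s')/4}.
\end{equation}
Second, an item $c$ either stands alone or joins one of at most $n$ blocks
formed by the other items. Thus,
\begin{equation}\label{delete}
  1 \le \frac{Z(\cI)}{w(v_c) Z(\cI \setminus \{c\})} \le 1 + C_0 n.
\end{equation}

\subsection{Counting within a polynomial factor}

\begin{prop}\label{P:crude}
  A deterministic algorithm computes, in time polynomial in $n$, a rational
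  number $\widehat Z(\cI)$ with $n^{-C} \le \widehat Z(\cI)/Z(\cI) \le n^C$.
\end{prop}

\begin{proof}
  \emph{Step 1: common and rare types.} Let $A$ be a large constant. Call a type
  of size $s$ \emph{common} if at least $(As)^{300}$ items have that type, and
  \emph{rare} otherwise. Let the common types be $v_1, \ldots, v_d$, with
  multiplicities $n_1 \le \cdots \le n_d$, and write $\bn = (n_1, \ldots, n_d)$.
  There are at most $s$ types of size $s$, so
  \begin{equation}\label{eta}
    \sum_j n_j^{-0.01} \le \sum_s s (As)^{-3} \le 2A^{-3} \le \eta_0.
  \end{equation}

  Consider two given items, of sizes $s$ and $s'$. If they share a block, we may
  split off the first one, and this operation is injective. By \eqref{split},
  the probability that some two rare items of size at least $s_0$ share a block
  is at most
  \[
    C_0 A^{600} \sum_{s_0 \le s \le s'} (ss')^{301} \binom{s + s'}{s}^{-1/4}.
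  \]
  For $s \ge 2500$, the binomial coefficient is at least $(s'/2500)^{2500}$, so
  the series converges once $s_0 \ge 2500$. Fix a constant $s_0$ for which the
  bound is at most $1/4$. The number of rare items of size less than $s_0$ is
  bounded by a constant. By \eqref{delete}, we may remove them at the cost of a
  factor $n^C$, and we assume from now on that this has been done.

  Let $b_j = \lfloor n_j^{0.01} \rfloor$. A block with more than $b_j$ items of
  type $v_j$ can be split into two parts, each having at least $b_j/2$ of these
  items and hence size at least $b_j$. The split can be undone in at most
  $n_j^2$ ways. By \eqref{split} and \eqref{eta}, the probability that such a
  block exists for some $j$ is at most $\sum_j C_0 n_j^2 2^{-b_j/4} \le CA^{-3}
  \le 1/4$.

  Let $Z^*$ be the total weight of the partitions in which every block has at
  most one rare item and, for each $j$, at most $b_j$ items of type $v_j$. We
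  have shown that $Z(\cI)/2 \le Z^* \le Z(\cI)$. If $d = 0$, then $Z^* = \prod_c
  w(v_c)$ and we are done, so assume $d \ge 1$.

  \emph{Step 2: a probabilistic representation.} Let $\cX = \prod_j \{0, \ldots,
  b_j\}$ and $v(x) = \sum_j x_j v_j$. For $t \in (0, \infty)^d$ and each rare
  item $c$, define
  \[
    F_0(t) = \sum_{x \in \cX \setminus \{0\}} w(v(x)) \frac{t^x}{x!}, \qquad
    F_c(t) = \sum_{x \in \cX} w(v_c + v(x)) \frac{t^x}{x!},
  \]
  and let $G = e^{F_0} \prod_c F_c$. By the exponential formula, $Z^*/\bn!$ is
  the coefficient of $t^\bn$ in $G$. Let $r_0(x)$ be the term of $F_0(t)$
  indexed by $x$. Let $r_c(x)$ be the corresponding term of $F_c(t)$, divided by
  $F_c(t)$. Construct $X$ as in Section \ref{S:llt}, with intensity $r_0$ and
  with $X_c \sim r_c$. Then
  \begin{equation}\label{tilt}
    Z^* = \bn! \, t^{-\bn} G(t) P(X = \bn).
  \end{equation}

  \emph{Step 3: choosing $t$.} We claim that a $t$ with $\|EX - \bn\|_\infty \le
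  1$ can be found in polynomial time. To evaluate $F_0$ and $F_c$, expand the
  two-variable polynomial $\prod_j \sum_{a \le b_j} (t_j z^{v_j})^a/a!$, which
  has degree at most $n$ in each variable, and sum its coefficients against $w$.
  First and second derivatives in $t$ are evaluated in the same way. These sums
  have only nonnegative terms, so polynomially many bits suffice.

  Let $\Phi(u) = \log G(e^u) - \bn \cdot u$, where $t = e^u$ coordinatewise. The
  gradient of $\Phi$ is $EX - \bn$ and its Hessian is $\Sigma$. Start at $t_j =
  1/n$. Since $w \le \ka/\ep$, the initial value of $\Phi$ is at most $Cn \log
  n$. For every $u$,
  \[
    \Phi(u) \ge \tfrac 12 F_0(e^u)
      + \sum_j \big(\tfrac 12 w(v_j) e^{u_j} - n_j u_j\big)
      + \sum_c \log w(v_c).
  \]
  Each term on the right is at least $-n^C$, because $|\log w| \le Cn \log n$ on
  types of size at most $n$. It follows that $\Phi \ge -n^C$. It also follows
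  that $F_0$ and $\|u\|$ are at most $n^C$ wherever $\Phi$ does not exceed its
  initial value. Now $\|\Sigma\| \le n^2 (F_0 + n)$, and a step of length at
  most $1/n$ multiplies $F_0$ by at most $e$. Hence, as long as the gradient has
  norm at least $1/2$, a descent step of suitable inverse polynomial length
  lowers $\Phi$ by at least $n^{-C}$. This can happen only polynomially many
  times, which proves the claim.

  \emph{Step 4: the local limit theorem applies.} Fix such a $t$, let $\bar n_j$
  be the $j$th coordinate of $EX$, and define $\La$ by \eqref{Lambda}.
  Hypothesis (i) of Theorem \ref{T:llt} holds by the choice of $b_j$. The
  summands have nonnegative integer coordinates, so $\La(\{x_j \ne 0\}) \le \bar
  n_j \le 2n_j$, which is (ii).

  For (iii), recall that $1 - \cos \theta_j \ge 2\theta_j^2/\pi^2$. If $r_0(e_j)
  \ge \sqrt{n_j}$, we may take $\La_j' = \sqrt{n_j} \, \de_{e_j}$. Suppose,
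  then, that $r_0(e_j) = t_j w(v_j) < \sqrt{n_j}$. For $c = 0$ or $c$ rare, and
  for $x \in \cX$ with $x_j \ge 1$, put
  \[
    g_c(x) = \frac{x_j r_c(x)}{C_0 \sqrt{n_j}} \le r_c(x).
  \]
  Unless $c = 0$ and $x = e_j$, there is a type $v$ for which
  \[
    \frac{x_j r_c(x)}{r_c(x - e_j)} = \frac{t_j w(v + v_j)}{w(v)}
      \le C_0 t_j w(v_j) \le C_0 \sqrt{n_j},
  \]
  by Lemma \ref{L:merge}. Thus $g_c(x) \le r_c(x - e_j)$ as well. The measure
  \[
    r_c' = \frac 12 \sum_x g_c(x) (\de_x + \de_{x - e_j})
  \]
  therefore satisfies $r_c' \le r_c$, except at the origin when $c = 0$. Let
  $\La_j'$ be the restriction of $r_0' + \frac 12 \sum_{c \text{ rare}} r_c' *
  \cL(-X_c)$ to $\bZ^d \setminus \{0\}$. Then $\La_j' \le \La$, and its mass is
  at most $\sum_{c, x} g_c(x) = \bar n_j/(C_0 \sqrt{n_j}) \le n_j$. For every
  real $a$,
  \[
    (1 - \cos a) + (1 - \cos(a - \theta_j)) \ge \tfrac 12 (1 - \cos \theta_j).
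  \]
  Applying this to the pairs of points that make up $\La_j'$, we obtain
  \[
    \int (1 - \cos x \cdot \theta) \, \La_j'(dx)
      \ge \frac{\bar n_j (1 - \cos \theta_j)}{8 C_0 \sqrt{n_j}}
      \ge n_j^{0.48} \theta_j^2,
  \]
  provided $A$ is large enough. This proves (iii).

  By Theorem \ref{T:llt} and \eqref{tilt}, the number $\bn! \, t^{-\bn} G(t)
  \det(2\pi\Sigma)^{-1/2}$ is within a factor $2$ of $Z^*$. By \eqref{varTheta}
  and Step 3, the eigenvalues of $\Sigma$ lie in $[1, n^C]$. This number can
  therefore be computed within a factor $2$ in polynomial time.
\end{proof}

\subsection{Proof of the main result}\label{S:pfexact}

We now remove the polynomial error, using the random walk of Sinclair and Jerrum
\cite{SJ}.

\begin{proof}[Proof of Theorem \ref{T:exact}]
  Let $\ell$ be a multiple of $3$ with $C_0 n^2 2^{-\ell/12} \le \de/2$ and
  $\ell \le C \log(n/\de)$. Call a partition \emph{good} if each block has size
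  at most $\ell$ once a largest item is removed from it. A block that violates
  this can be split into two parts of size at least $\ell/3$. Indeed, if its
  largest item has size at least $\ell/3$, we split that item off. Otherwise, we
  collect items until their total size first reaches $\ell/3$. By \eqref{split},
  the partition is good with probability at least $1 - \de/2$. The same is true
  for every subset of $\cI$.

  We build a rooted tree in which each node $x$ carries a set $\cJ_x$ of
  remaining items and a number $a(x)$. At the root $o$, let $\cJ_o = \cI$ and
  $a(o) = 1$. If $\cJ_x = \emptyset$, then $x$ is a leaf. Otherwise, choose a
  largest item $c \in \cJ_x$, using a fixed order on types to break ties. The
  node $x$ has one child for each multiset of types, of total size at most
  $\ell$, that occurs in $\cJ_x \setminus \{c\}$. To pass to that child, remove
  a block $B$ consisting of $c$ and items of those types, and multiply $a(x)$ by
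  $w(v_B)$ and by the number of ways to choose those items. A type $(m, s)$ is
  determined by the two positive integers $m$ and $s - m$. Counting
  compositions, we see that a node has at most $2^{\ell + 1}$ children.

  If we choose a leaf with probability proportional to $a$, and then choose the
  actual items uniformly at each step, we obtain \eqref{exact} conditioned on
  being good. It therefore suffices to sample such a leaf with error $\de/2$.

  Let $W(x)$ be the sum of $a$ over the leaves below $x$. It lies between $a(x)
  Z(\cJ_x)/2$ and $a(x) Z(\cJ_x)$. Put $\widehat W(x) = a(x) \widehat Z(\cJ_x)$,
  with $\widehat Z(\emptyset) = 1$. By Proposition \ref{P:crude}, $\widehat W$
  is within a factor $K = n^C$ of $W$, and the two agree at the leaves. Give the
  edge from each node $y \ne o$ to its parent $y^-$ the conductance $\widehat
  W(y)$. One step of the associated lazy random walk takes polynomial time. Its
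  stationary law is proportional to $D(x)$, the total conductance at $x$.

  The tree has at most $n$ levels, so the sum of $D$ over the subtree rooted at
  $y$ is at most $2nK W(y) \le 2nK^2 \widehat W(y)$. Applying the
  Cauchy--Schwarz inequality along paths from the root, we find that
  \[
    \sum_x D(x) (f(x) - f(o))^2
      \le 2n^2 K^2 \sum_{y \ne o} \widehat W(y) (f(y) - f(y^-))^2
  \]
  for every function $f$. Hence, the lazy walk has spectral gap at least
  $(2nK)^{-2}$. The root has stationary mass at least $(2nK^2)^{-1}$. The leaves
  have total stationary mass at least $(2nK)^{-1}$, and among them the mass is
  exactly proportional to $a$. We run the walk from the root for polynomially
  many steps, repeat this polynomially many times, and return the first endpoint
  that is a leaf. This proves (a).

  For (b), the probability that an item $c$ forms a block by itself is $w(v_c)
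  Z(\cI \setminus \{c\})/Z(\cI)$. By \eqref{delete}, it is at least $(1 + C_0
  n)^{-1}$. By (a) and Hoeffding's inequality, we can estimate it in polynomial
  time with relative error $\de/(4n)$ and failure probability $1/(4n)$. Removing
  the items one at a time expresses $Z(\cI)$ through a product of at most $n$
  such probabilities.
\end{proof}

\subsection{Exact evaluation}

The error $\de$ in Theorem \ref{T:exact}(b) cannot be dispensed with.

\begin{prop}\label{P:sharpP}
  Let $\ka = \ep = 1$. Computing $Z(\cI)$ exactly is \#P-hard under
  polynomial-time Turing reductions, even when every row has length two. So is
  computing the posterior probability that a given item forms a block.
\end{prop}

\begin{proof}
  The second claim follows from the first by the product just described. For the
  first, we reduce from counting perfect matchings in a bipartite graph, which
  is \#P-hard \cite{Val}. We begin with an encoding adapted from \cite[Section
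  4.2]{GJ}.

  Let the graph have $r$ vertices on each side, $k$ edges, and no isolated
  vertices. Put $b = r + 3$ and $T = b^3$, and form three lists of $k$ numbers.
  A left vertex $i$ contributes to the first list one number $ib + 1$ and
  $\deg(i) - 1$ copies of $ib$. A right vertex $j$ contributes to the second one
  number $jb^2$ and $\deg(j) - 1$ copies of $jb^2 + 1$. An edge $ij$ contributes
  $T - ib - jb^2 - 1$ to the third. This last number can be completed to the sum
  $T$, using the other two lists, only by $(ib + 1, jb^2)$ or by $(ib, jb^2 +
  1)$. Let $S$ be the number of partitions of the $3k$ list entries into such
  triples. The edges completed in the first way form a perfect matching, so $S$
  is the number of perfect matchings times $\prod_u (\deg(u) - 1)!$, where $u$
  ranges over all vertices. Note that $S \le (k!)^2$.

  Let $p > \max(2k, 1000T)$ be prime. Add $\lfloor 0.30p \rfloor$ to the entries
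  of the first list and $\lfloor 0.32p \rfloor$ to those of the second. To those
  of the third, add the number that makes the three shifts sum to $p - T$. The
  entries are now within $0.003p$ of $0.30p$, $0.32p$, and $0.38p$,
  respectively, and their total is $kp$. A set of entries has sum $p$ exactly
  when it is one of the triples above. For each entry $m$, create an item with
  $m$ identical rows of length two.

  A block with $m \le kp$ rows has weight $(m - 1)!/(2m)!$. Since $2m < p^2$,
  the $p$-adic valuation of this weight is
  \[
    \lfloor (m - 1)/p \rfloor - \lfloor 2m/p \rfloor \ge -2m/p,
  \]
  with equality only if $m = p$. Therefore,
  \[
    p^{2k} Z(\cI) \equiv S \bigg(\frac{p^2 (p - 1)!}{(2p)!}\bigg)^k \pmod p,
  \]
  and the factor multiplying $S$ is invertible modulo $p$. The first $2k$
  admissible primes are polynomially bounded, and their product exceeds
  $(k!)^2$. The Chinese remainder theorem now recovers $S$.
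\end{proof}

\section{The NDP with rounded observations}\label{S:round}

\subsection{Hardness of forecasting}

In this section, the base measure is uniform on $\{1, \ldots, L\}$. Constants
may also depend on the numbers $N$ and $\ga$ below.

\begin{thm}\label{T:round}
  Fix an integer $N \ge 2$ and $\ga \in (0, 1/4)$. Let $L = L(n)$ be computable
  in time polynomial in $n$, with $n^\ga \le L \le \exp(n^{1 - 3\ga})$ for large
  $n$. Consider data sets $y$ whose rows all have length $N$.
  \begin{enumerate}[(a)]
    \item Given $y$ and a cell $a$, it is NP-hard to distinguish between
          \[
            P(\xi_{1, N + 1} = a \mid Y = y) \ge n^{-\ga}
            \quad \text{and} \quad
            P(\xi_{1, N + 1} = a \mid Y = y) \le n^{\ga - 1} \log L.
          \]
    \item Unless $\mathrm{NP} = \mathrm{RP}$, no polynomial-time algorithm
          samples $\cL(\Pi \mid Y = y)$ within total variation distance $1/2$
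          for all $y$.
  \end{enumerate}
\end{thm}

The proof is in Section \ref{S:pfround}. By \eqref{forecast}, every such
forecast lies between $\ep/(L(\ep + n))$ and $1$. When $L$ is a small power of
$n$, the gap in (a) therefore covers nearly the whole possible range, on a
logarithmic scale.

\subsection{Constructing the data}

Start with a 3-CNF formula having $r$ clauses. The standard reduction
\cite{Karp} gives a graph whose clique number is $r$ if the formula is
satisfiable, and less than $r$ otherwise. Replace every vertex by two adjacent
copies, which doubles the clique number. Then add vertices $a_1, \ldots, a_{N +
1}$ that are adjacent to each other and to everything else. Call the resulting
graph $G$, and let $k = 2r + N$. The clique number of $G$ is $k + 1$ in the
satisfiable case and at most $k - 1$ otherwise.

Let $h$ be the number of $N$-vertex cliques in $G$. Extend each such clique $e$
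to a $k$-vertex clique $K_e$ by adding $k - N$ new vertices, which have no
neighbors outside $K_e$. Call the enlarged graph $H$. We identify its vertices
with distinct cells, and regard all other cells as isolated vertices. Every
nontrivial clique of $H$ lies in $G$ or in some $K_e$.

Let $\cE$ be the set of ordered $N$-tuples of distinct vertices that lie in some
$K_e$. Each of these tuples lies in exactly one $K_e$. The data $y$ consist of
$q$ copies of every tuple in $\cE$, with $y_1 = (a_1, \ldots, a_N)$ as the first
row. Thus $M = q|\cE|$ and $n = NM$. We take $a = a_{N + 1}$.

Let $g$ be an upper bound, polynomial in the size of the formula, for $k$, $h +
1$, $|\cE|$, and the number of vertices of $H$. We take $q$ to be a large fixed
power of $g$. In this way, each of the finitely many expressions of the form
$Cg^C$ that arise below is at most $n^\ga$. In particular, there are enough
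cells.

\subsection{Two estimates}

Define $\la_j = \prod_{i = 1}^{N - 1} (1 - i/j)$ for $j \ge N$. By Maclaurin's
inequality, this is the largest possible probability that $N$ independent draws
from a distribution on at most $j$ points are distinct. Comparing the factors
with $i = 1$ gives
\begin{equation}\label{lambda}
  \la_{k + 1}/\la_k \ge 1 + k^{-2}, \qquad \la_{k - 1}/\la_k \le 1 - k^{-2}.
\end{equation}
Also, $\la_k \ge N!/N^N$. Let
\[
  F = \int \nu^N(\cE) \, \varpi(d\nu), \qquad
  J = \int \prod_{i = 1}^{N + 1} \nu(a_i) \, \varpi(d\nu).
\]
The first estimate holds for every value of $\varpi$.

\begin{lemma}\label{L:MS}
  If the formula is unsatisfiable, then $F \le \la_k (1 - J/k^2)$. In either
  case, $J \ge ((F - \la_k)_+/N)^{N + 1}$.
\end{lemma}

\begin{proof}
  We use the argument of \cite{MS}. Consider a multilinear polynomial in the
  probability vector $\nu$, each of whose monomials is supported on a clique. It
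  is affine under the transfer of mass between two nonadjacent vertices. Hence,
  a maximizer with the fewest atoms is supported on a clique.

  In the unsatisfiable case, apply this to $\nu^N(\cE) + (\la_k - \la_{k - 1})
  \prod_i \nu(a_i)$. A clique that contains all $N + 1$ of the $a_i$ lies in
  $G$, so it has at most $k - 1$ vertices. Any other clique has at most $k$
  vertices and makes the product vanish. In both cases, the polynomial is at
  most $\la_k$. Integrating and using \eqref{lambda} gives the first claim.

  If we delete the edges at $a_i$, then $H$ has no clique with more than $k$
  vertices. The tuples of $\cE$ that avoid $a_i$ therefore have $\nu^N$-measure
  at most $\la_k$, and so $\nu^N(\cE) \le \la_k + N\nu(a_i)$. This holds for
  every $i$, and the second claim follows from Jensen's inequality.
\end{proof}

The second estimate says that the NDP explains the data almost as well as any
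small mixture does.

\begin{lemma}\label{L:evidence}
  Let $f = \sum_{j = 1}^g \omega_j \nu_j^N$ be a mixture of product measures.
  Then
  \[
    P(Y = y) \ge e^{-D} \prod_{i = 1}^M f(y_i),
    \quad \text{where } D = Cg^2 \log L.
  \]
\end{lemma}

\begin{proof}
  Expand $\prod_i f(y_i)$ as a sum over labelings $z \in \{1, \ldots, g\}^M$,
  and let $\pi$ be the partition induced by $z$. For $1 \le j \le n$, we have
  $(\ep/L)_j \ge \ep j!/(nL)$, while $(\ka)_j$ and $(\ep)_j$ are at most $n^C
  j!$. There are at most $g$ blocks and at most $g$ occupied cells. Hence, by
  \eqref{rounded},
  \begin{align*}
    P(\Pi = \pi, Y = y) &\ge (nL)^{-Cg^2} \, \frac{\prod_B m_B!}{M!}
      \prod_B \frac{\prod_\ell y_{B\ell}!}{s_B!}\\
    &\ge (nL)^{-Cg^2} \prod_i \omega_{z_i} \nu_{z_i}^N(y_i).
  \end{align*}
  The last step holds because multinomial probabilities are at most $1$. Each
  partition comes from at most $g^g$ labelings. Summing over $z$ and using $L
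  \ge n^\ga$ completes the proof.
\end{proof}

\subsection{Proof of hardness}\label{S:pfround}

\begin{proof}[Proof of Theorem \ref{T:round}]
  Let $\De = 1/(8k^4h^2)$. By the choice of $q$,
  \begin{equation}\label{scales}
    D \le n^{1 - 2\ga}, \qquad q \ge n^{1 - \ga}, \qquad
    \De M \ge n^{1 - \ga}.
  \end{equation}
  Let $f_0$ be the average over $e$ of $\nu_e^N$, where $\nu_e$ is uniform on
  $K_e$. On $\cE$, it has the constant value $p_0 = 1/(hk^N) = \la_k/|\cE|$.
  Given $\varpi$, the rows are i.i.d.\@ with law $f_\varpi = \int \nu^N \,
  \varpi(d\nu)$. The posterior of $\varpi$ thus has density $\cR/E\cR$ with
  respect to its prior, where
  \[
    \cR = \prod_{x \in \cE} (f_\varpi(x)/p_0)^q.
  \]
  We have $\log u \le u - 1$ for all $u$, and $\log u \le u - 2$ for $u <
  e^{-2}$. Therefore,
  \begin{equation}\label{LR}
    \log \cR \le M(F/\la_k - 1) - q 1_{\{f_\varpi(y_1) < e^{-2} p_0\}}.
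  \end{equation}
  Conditioning on $\varpi$ also gives
  \begin{equation}\label{ratio}
    P(\xi_{1, N + 1} = a \mid Y = y) = E[J/f_\varpi(y_1) \mid Y = y],
  \end{equation}
  and $J \le J/f_\varpi(y_1) \le 1$.

  Suppose first that the formula is unsatisfiable. Lemma \ref{L:evidence},
  applied to $f_0$, gives $E\cR \ge e^{-D}$. By \eqref{LR} and Lemma \ref{L:MS},
  \[
    P(J > u \mid Y = y) \le e^{D - Mu/k^2}, \qquad
    P(f_\varpi(y_1) < e^{-2} p_0 \mid Y = y) \le e^{D - q}.
  \]
  The first bound implies $E[J \mid Y = y] \le k^2 (D + 1)/M$. By \eqref{scales}
  and the choice of $q$, the forecast \eqref{ratio} is at most
  \[
    \frac{e^2 k^2 (D + 1)}{p_0 M} + e^{D - q} \le n^{\ga - 1} \log L.
  \]

  Now suppose that the formula is satisfiable. Let $\nu$ be uniform on a clique
  of $G$ with $k + 1$ vertices, and let $\psi = \nu^N/p_0 - 1$ on $\cE$. Then
  $|\psi| \le h$, and the average of $\psi$ over $\cE$ is $\la_{k + 1}/\la_k - 1
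  \ge k^{-2}$. Take $\omega = 1/(2k^2h^2)$ and $f = (1 - \omega) f_0 + \omega
  \nu^N$. Since $\log(1 + u) \ge u - u^2$ for $|u| \le 1/2$,
  \[
    \frac 1 {|\cE|} \sum_{x \in \cE} \log \frac{f(x)}{p_0}
      \ge \frac \omega {k^2} - \omega^2 h^2 = 2\De.
  \]
  Lemma \ref{L:evidence} now gives $E\cR \ge e^{2\De M - D}$. By \eqref{LR},
  \begin{equation}\label{yes}
    P(F \le \la_k (1 + \De) \mid Y = y) \le e^{D - \De M} \le \De/8,
  \end{equation}
  where the last step uses \eqref{scales}. By Lemma \ref{L:MS}, the forecast
  \eqref{ratio} is at least $\frac 12 (\la_k \De/N)^{N + 1} \ge n^{-\ga}$. This
  proves (a).

  For (b), let $\bar F(\pi) = E[F \mid \Pi = \pi, Y = y]$. This is the
  conditional probability that a new row falls in $\cE$. The new row joins block
  $B$ with probability $m_B/(\ka + M)$, and otherwise starts a block of its own.
  Hence, by \eqref{forecast}, $\bar F(\pi)$ is a rational number that can be
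  computed in polynomial time.

  If the formula is unsatisfiable, then $\bar F(\pi) \le \la_k$ for every $\pi$,
  by Lemma \ref{L:MS}. Suppose that it is satisfiable. Whenever $\bar F(\pi) \le
  \la_k$, Markov's inequality shows that $F \le \la_k (1 + \De)$ with
  conditional probability at least $\De/2$. By \eqref{yes}, such partitions have
  posterior probability at most $1/4$. A sampler with error $1/2$ therefore
  returns a partition with $\bar F > \la_k$ with probability at least $1/4$. It
  never does so in the unsatisfiable case. This places 3-SAT in RP.
\end{proof}

\section{Examples}\label{S:ex}

\subsection{Two players with one matching score}

A two-row calculation shows why the number of digits must grow with the amount
of data before rounding becomes harmless. Let $\ka = \ep = 1$. Suppose that two
players each record $N$ distinct scores, and that they have exactly one score in
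common. If the scores are exact, then $\mu_1 = \mu_2$ with posterior probability
one. If the scores are rounded, then \eqref{rounded} gives
\[
  \frac{P(\mu_1 = \mu_2 \mid Y = y)}{P(\mu_1 \ne \mu_2 \mid Y = y)}
    = (L + 1) \binom{2N}{N}^{-1}.
\]
With $L = 500$ and $N = 10$, these odds are about $0.0027$. They reach $1$ only
when $L$ is of order $2^n/\sqrt n$, that is, when each score is recorded to
about $n$ binary digits.

\subsection{A leaderboard}

The tractable posterior should not be used as a substitute for the intractable
one. In the first leaderboard of \cite[Section 5.6]{DS}, the scores are rounded
to integers, and nine of the ten players are connected by chains of matching
scores. If those scores were read as exact draws under a continuous base
measure, the nine players would form a single item. The posterior would then be
trivial to compute, and it would declare all nine equally skilled. Rounding is
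what allows the model to doubt a coincidence, and Theorem \ref{T:round} shows
what this can cost.

\end{document}
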